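# A Short Proof of the Existence Theorem for Measure-Theoretic Junction Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider finitely many σ-fields on a countable space with a real-valued signed measure. Pakzad and Anantharam proved that if these σ-fields admit a junction tree, then for every node they admit one whose branches at that node form the finest partition of the other nodes into conditionally independent blocks. We give a short, self-contained proof of this theorem in its full generality, by showing that any junction tree maximizing the degree of the node has the required property. The proof consists of the classical product formula for a tree and the replacement of one factor in it. As a by-product, for $M$ σ-fields, $O(M^3)$ conditional independence tests suffice to decide whether a junction tree exists and, if so, to find the finest partition at a given node.**

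***Index Terms*—Conditional independence, generalized distributive law, graphical models, junction tree, signed measures.**

## I. Introduction

Many algorithms for decoding and inference compute marginals by passing messages on a junction tree [1]. Pakzad and Anantharam [2] extended this method from sets of variables to σ-fields on a countable space with a signed measure. Their main theorem [2, Theorem 5] says that if a junction tree exists, then its branches at any prescribed node can be taken to be as small as conditional independence allows. It is this theorem that justifies their recursive search for a junction tree.

The proof in [2] first establishes a list of inference rules for signed conditional independence. From these it derives the existence of a finest partition and, through a further case analysis, a lemma for joining two junction trees. It then uses induction on the number of nodes to rebuild each branch in several stages. We know of no other proof. In this paper we replace all of these steps by one identity, which can already be seen on three nodes.

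*Example 1:* Let $\mu$ be the distribution of a Markov chain $x_1, x_2, x_3$, and suppose that $x_2$ and $x_3$ are also conditionally independent given $x_1$. The two hypotheses give two expressions for the joint distribution:

$$\mu(x_1,x_2)\,\mu(x_3\mid x_2)=\mu(x_1,x_2,x_3)=\mu(x_1,x_2)\,\mu(x_3\mid x_1).$$

The left side is the product formula for the chain. The right side is the product formula for the tree in which node 3 has been detached from node 2 and attached to node 1. The two conditional factors need not be equal, but they become equal when multiplied by $\mu(x_1,x_2)$. □

The same move works in any junction tree, with $(x_1,x_2)$ replaced by the whole path from the prescribed node to the edge being moved. Each move raises the degree of that node, and the theorem follows by taking the degree to be maximal.

Several ingredients are borrowed. The product formula is classical for probability distributions [3], [4]; see also [5] for Markov trees without strict positivity, and [6] for factorizations over Markov trees of partitions. We prove the signed version that we need. Attaching a node to a higher ancestor is a familiar operation on join trees of hypergraphs, where it is justified by inclusions between sets of variables; see, e.g., [7], [8]. The leaf removal in our algorithm is modeled on the reduction of Graham [9] and Yu and Özsoyoğlu [10]. Our contribution is the argument combining the product formula with this move, and its algorithmic consequence. No result of these works or of [2] is assumed.

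The paper is arranged as follows. Section II fixes notation. Section III proves the theorem and then derives the algorithm. Section IV gives an example showing why the whole path is used, and Section V concludes.

## II. Preliminaries

We work in the setting of [2]. Let $\Omega$ be a finite or countable set, and let $\mu$ be a real-valued, countably additive set function on a σ-field on $\Omega$. Let $\mathcal F_1,\dots,\mathcal F_M$ be sub-σ-fields, and put $V=\{1,\dots,M\}$. For $A\subseteq V$, let $\mathcal F_A$ be the σ-field generated by the $\mathcal F_v$ with $v\in A$, so that $\mathcal F_\emptyset=\{\emptyset,\Omega\}$. We abbreviate $A\cup\{v\}$ to $A+v$ and $A\setminus\{v\}$ to $A-v$. Commas inside $\mu$ denote intersections.

Since $\Omega$ is countable, each σ-field consists of the unions of its *atoms*, i.e., its minimal nonempty members. The atoms of $\mathcal F_A$ are the nonempty intersections of one atom from each $\mathcal F_v$, $v\in A$. Sums of measures of disjoint sets converge absolutely and may be rearranged freely.

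*Conditional Independence:* For $A,B\subseteq V$ and $u\in V$, we write $A\perp\!\!\!\perp B\mid u$ if, for every atom $h$ of $\mathcal F_u$ and all $f\in\mathcal F_A$, $g\in\mathcal F_B$,

- $\mu(f,g,h)=0$ when $\mu(h)=0$;
- $\mu(f,g,h)\,\mu(h)=\mu(f,h)\,\mu(g,h)$ when $\mu(h)\ne0$.

This relation is symmetric in $A$ and $B$, and it persists when $A$ or $B$ is made smaller. It is unaffected by adding $u$ to $A$ or $B$, because $\mathcal F_{A+u}$ and $\mathcal F_A$ cut out the same subsets of $h$.

*Null Atoms:* Call an atom of $\mathcal F_u$ *null* if its measure is zero. The statements $\emptyset\perp\!\!\!\perp V-u\mid u$, for $u\in V$, say exactly the following.

**(N)** Every set in $\mathcal F_V$ that is contained in a null atom of some $\mathcal F_u$ has measure zero.

Assume (N). Then the first clause in the definition of independence always holds, and null atoms contribute nothing to any sum. We therefore let $x_v$ range only over the *non-null* atoms of $\mathcal F_v$, and write

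$$\mu(x_A)=\mu\Big(\bigcap_{v\in A}x_v\Big),\qquad \mu(x_v\mid x_u)=\frac{\mu(x_u,x_v)}{\mu(x_u)}.$$

Identities in $x=(x_v)_{v\in V}$ are meant to hold for all such choices of atoms. Countable additivity gives

$$\sum_{x_v}\mu(x_{A+v})=\mu(x_A)\quad(v\notin A),\qquad\text{and hence}\qquad \sum_{x_v}\mu(x_v\mid x_u)=1. \tag{1}$$

Both sides of the second clause are countably additive in $f$ and in $g$, so that clause need only be checked on atoms. Thus, for disjoint $A,B\subseteq V-u$,

$$A\perp\!\!\!\perp B\mid u\iff \mu(x_{(A\cup B)+u})\,\mu(x_u)=\mu(x_{A+u})\,\mu(x_{B+u}). \tag{2}$$

In particular, for $u\in S$ and $v\notin S$,

$$\{v\}\perp\!\!\!\perp S\mid u\iff \mu(x_{S+v})=\mu(x_S)\,\mu(x_v\mid x_u). \tag{3}$$

## III. Junction Trees and Valid Partitions

The next two definitions restate [2, Definitions 2–4].

*Definition 1:* In a tree $T$ on $V$, a node $u$ *separates* $A$ and $B$ if it lies on every path from a node of $A$ to a node of $B$. The tree is a *junction tree* if $A\perp\!\!\!\perp B\mid u$ whenever $u$ separates $A$ and $B$. □

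Every node $u$ vacuously separates $\emptyset$ and $V-u$. Hence (N) holds whenever a junction tree exists, as also observed in [2, Lemma 6].

*Definition 2:* A partition of $V-i$ is *valid* at $i$ if $C\perp\!\!\!\perp (V-i)\setminus C\mid i$ for each of its blocks $C$. A valid partition that refines every valid partition at $i$ is called the *finest*, and is denoted by $P_i$. The *branches* of a tree at $i$ are the node sets of the components left when $i$ is deleted. The tree is *compatible* with a partition of $V-i$ if its branches at $i$ are the blocks of that partition. □

### A. The Product Formula

Assume (N). Let $T$ be a tree on $V$, and let $S$ be a nonempty connected set of nodes. Define

$$\pi_T(x_S)=\prod_{v\in S}\mu(x_v)\prod_{\substack{vw\text{ an edge of }T\\ v,w\in S}}\frac{\mu(x_v,x_w)}{\mu(x_v)\,\mu(x_w)}. \tag{4}$$

If we root $T$ at any $r\in S$ and write $p(v)$ for the parent of $v$, this becomes

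$$\pi_T(x_S)=\mu(x_r)\prod_{v\in S-r}\mu(x_v\mid x_{p(v)}). \tag{5}$$

In particular, if $v$ is a leaf of the subtree on $S$, with neighbor $u\in S$, then

$$\pi_T(x_S)=\pi_T(x_{S-v})\,\mu(x_v\mid x_u). \tag{6}$$

*Lemma 1:* Under (N), the following are equivalent for a tree $T$ on $V$:

(a) $T$ is a junction tree;

(b) $\mu(x_S)=\pi_T(x_S)$ for every nonempty connected $S$;

(c) $\mu(x_V)=\pi_T(x_V)$.

*Proof:* (a)⇒(b): We use induction on $|S|$, the case $|S|=1$ being trivial. Take a leaf $v$ of $S$, with neighbor $u\in S$. Since $u$ separates $\{v\}$ and $S-v$, (3) gives $\mu(x_S)=\mu(x_{S-v})\,\mu(x_v\mid x_u)$. Now apply the induction hypothesis and (6).

(b)⇒(a): Suppose $u$ separates $A$ and $B$. Let $A'$ be the union of the branches at $u$ that meet $A$, and let $B'$ be the union of the other branches. Then $A\subseteq A'+u$ and $B\subseteq B'+u$. The sets $A'+u$ and $B'+u$ are connected and share only $u$, and every edge lies in exactly one of them. So by (4),

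$$\pi_T(x_V)\,\mu(x_u)=\pi_T(x_{A'+u})\,\pi_T(x_{B'+u}).$$

By (b) and (2), this says $A'\perp\!\!\!\perp B'\mid u$. Hence $A\perp\!\!\!\perp B\mid u$.

(b)⇔(c): Clearly (b) includes (c). Conversely, suppose the identity in (b) holds for $S$, and let $v$ be a leaf of $S$. Summing over $x_v$ and using (1) and (6) gives the identity for $S-v$. Every nonempty connected set is reached from $V$ by deleting leaves one at a time. □

### B. Existence of Compatible Junction Trees

*Lemma 2:* Let $T$ be a junction tree, let $S$ be the set of nodes on its path from $i$ to a node $u\neq i$, and let $v\notin S$ be a neighbor of $u$. If $\{v\}\perp\!\!\!\perp S\mid i$, then replacing the edge $uv$ by $iv$ yields a junction tree $T'$.

*Proof:* Since $u$ separates $\{v\}$ and $S$ in $T$, we also have $\{v\}\perp\!\!\!\perp S\mid u$. Applying (3) to both independencies gives

$$\mu(x_S)\,\mu(x_v\mid x_u)=\mu(x_{S+v})=\mu(x_S)\,\mu(x_v\mid x_i). \tag{7}$$

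Root $T$ at $i$. Then $T'$ is the tree obtained by changing the parent of $v$ from $u$ to $i$. In the products (5) for $\pi_T(x_V)$ and $\pi_{T'}(x_V)$, the factors belonging to the nodes of $S$ multiply to $\mu(x_S)$, by Lemma 1(b) for $T$. Multiplying (7) by the factors belonging to the nodes outside $S+v$ therefore gives

$$\pi_{T'}(x_V)=\pi_T(x_V)=\mu(x_V).$$

By Lemma 1, $T'$ is a junction tree. □

We can now prove the theorem of Pakzad and Anantharam. The existence of $P_i$, which the statement requires, comes out of the same argument.

***Theorem 3 ([2, Theorem 5]):*** Suppose that $\mathcal F_1,\dots,\mathcal F_M$ admit a junction tree. Then for every $i\in V$, the finest valid partition $P_i$ exists and some junction tree is compatible with it. In fact, every junction tree in which $i$ has the largest possible degree is compatible with $P_i$.

*Proof:* Let $T$ be a junction tree maximizing the degree of $i$. Its branches at $i$ form a valid partition, since $i$ separates each branch from the union of the others. It remains to show that this partition refines every valid partition $P$ at $i$.

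Suppose some branch meets two blocks of $P$. Then some path leading from $i$ into that branch passes from one block to another. Let $uv$ be the first edge on which it does so, and let $S$ be the set of nodes on the path from $i$ to $u$. Then $u\ne i$, the set $S-i$ lies in one block, and $v$ lies in a different block. Validity of $P$ gives $\{v\}\perp\!\!\!\perp S\mid i$. Lemma 2 now produces a junction tree in which $i$ has larger degree, a contradiction. □

This completes the proof of the main result. Nothing below is needed for it.

### C. Finding a Compatible Junction Tree

The algorithm of [2, Sec. IV-C] starts by computing $P_i$. For signed measures, the only method offered there for this step is a search through exponentially many partitions. Theorem 3 lets us find a tree first and obtain $P_i$ from it afterwards. By a *test* we mean deciding one statement of the form $A\perp\!\!\!\perp B\mid u$.

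*Algorithm 1:* Given $\mathcal F_1,\dots,\mathcal F_M$ and a node $i$:

1. Check (N). If it fails, report that there is no junction tree and stop.
2. Set $W=V$. While $|W|\ge2$, look for distinct $u,v\in W$ with $\{v\}\perp\!\!\!\perp W-v\mid u$. If there are none, report that there is no junction tree and stop. Otherwise record the edge $uv$ for any one such pair, and delete $v$ from $W$.
3. Let $T$ consist of the recorded edges. Apply the move of Lemma 2 at $i$ as long as possible. Return $T$ and its branches at $i$.

*Corollary 4:* Algorithm 1 uses $O(M^3)$ tests and correctly decides whether a junction tree exists. If one exists, it returns $P_i$ and a junction tree compatible with $P_i$.

*Proof:* Step 1 is justified because (N) is necessary for a junction tree.

Suppose that the σ-fields indexed by $W$ admit a junction tree and that $|W|\ge2$. A leaf $v$ and its neighbor $u$ pass the test in Step 2, so a pair is found. For any pair that passes, the sets $\{v\}$ and $W\setminus\{u,v\}$ (the latter omitted if empty) form a valid partition of $W-u$ at $u$. By Theorem 3, some junction tree on $W$ has $\{v\}$ as a branch at $u$. Deleting this leaf leaves a junction tree on $W-v$. Thus Step 2 never fails if $V$ admits a junction tree.

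Conversely, suppose Step 2 ends with a single node $r$. The recorded edges form a tree $T$ rooted at $r$, in which each deleted $v$ has the corresponding $u$ as its parent. Applying (3) at each deletion gives $\mu(x_V)=\pi_T(x_V)$, so $T$ is a junction tree by Lemma 1.

Each move in Step 3 raises the degree of $i$, so there are fewer than $M$ moves. The proof of Theorem 3 used maximality only to exclude such a move. Hence the final tree is compatible with $P_i$.

The three steps use at most $M$, $M^3$ and $M^2$ tests, respectively. □

*Remark:* Corollary 4 bounds the number of tests, not the running time. A single test may involve the joint measure of all $M$ σ-fields.

## IV. An Example

For a signed measure, it is not enough in Lemma 2 for $v$ to be independent of its parent alone. Cancellation along the path can hide a dependence.

*Example 2:* Let $\Omega=\{0,1\}^4$, and let $\mathcal F_v$ be generated by the $v$th coordinate. With rows and columns indexed by $\{0,1\}$, put

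$$K=\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix},\qquad L=K^{-1}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},$$

$$\mu(x_1,x_2,x_3,x_4)=\tfrac12\,K(x_1,x_2)\,L(x_2,x_3)\,1(x_3=x_4),$$

where $1(\cdot)$ is the indicator function. All rows and columns of $K$ and $L$ sum to one. So each atom of each $\mathcal F_v$ has measure $1/2$, and the formula for $\mu$ is the product (5) for the chain 1–2–3–4. By Lemma 1, this chain is a junction tree.

Since $KL$ is the identity matrix, $\mu(x_1,x_3,x_4)=\tfrac12\,1(x_1=x_3=x_4)$. Hence $\{4\}\perp\!\!\!\perp\{3\}\mid 1$. Nevertheless, node 4 cannot be moved from node 3 to node 1. The new product would contain the factor $\mu(x_4\mid x_1)=1(x_4=x_1)$ and so would vanish at $(0,0,1,1)$, whereas $\mu(0,0,1,1)=-1/3$. □

The proof of Theorem 3 avoids this obstacle by choosing the *first* change of block along a path, which makes $v$ independent of the entire path above it, given $i$.

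## V. Conclusion

For finitely many σ-fields on a countable space with a real-valued signed measure, a junction tree that maximizes the degree of a node is compatible with the finest valid partition at that node. Once junction trees are described by their product formula, this follows from the single identity (7). The argument divides only by measures of non-null atoms of individual σ-fields, so negative values and vanishing joint measures need no separate treatment.
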